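# A nonlinear ADMM with arbitrary bounded multipliers: the sharp smoothing exponent for tame problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns the limit behaviour of the single-loop ADMM that Vũ and Papadimitriou [16] designed for the following model, considered here in finite dimension.

**Problem 1.1** Let $\mathcal X$ and $\mathcal Y$ be Euclidean spaces and let $b\in\mathcal Y$. Suppose that $c\colon\mathcal X\to\mathcal Y$ and $h\colon\mathcal X\to\mathbb R$ are continuously differentiable, and that $f$ and $g$ are proper lower semicontinuous convex functions on $\mathcal X$ and $\mathcal Y$. Consider

$$\min_{u\in\mathcal X}\ \varphi(u)=f(u)+h(u)+g(c(u)-b).\tag{1}$$

A pair $(\overline u,\overline v)$ satisfies the KKT conditions of (1) if

$$\overline v\in\partial g(c(\overline u)-b)\quad\text{and}\quad-\nabla c(\overline u)^*\overline v\in\nabla h(\overline u)+\partial f(\overline u).\tag{2}$$

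The method smooths $g$ around the current multiplier with parameter $\beta_k=(k+1)^{-\alpha}$, takes one proximal gradient step, and updates the multiplier. In [16], $\alpha$ lies in $]1/2,1[$, the dual step comes from a search, and stationarity is asserted for cluster points. This suggests a question: *for which $\alpha$ does the schedule alone force the primal iterates to converge, whatever the dual steps are, as long as the run stays bounded?* We show that, under the assumption below and with primal steps of size $\mathcal O(\beta_k)$, the answer is exactly $\alpha>1/2$.

A set or map is called *tame* if it is definable in a fixed polynomially bounded o-minimal structure [5]. The semialgebraic and the globally subanalytic structures are examples.

**Assumption 1.2**

1. The function $g$ is finite and $\mathrm{Im}(\partial g)$ is bounded by $\kappa$. The function $f$ is Lipschitz on bounded subsets of $\mathrm{dom}(f)$; indicator functions are allowed.
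2. The restrictions of $f,g,h,c$ to closed balls are tame.

No regularity or surjectivity condition is imposed on $\nabla c$.

## 2 Related Work and Contribution

With a fixed penalty, Lagrangian methods can be shown to converge by using regularity of $c$ to bound dual increments by primal ones, and then applying the Kurdyka–Łojasiewicz (KL) inequality [2]. With a vanishing $\beta_k$ and the multiplier frozen at zero, the method becomes variable smoothing; see [1, 6] for complexity and subsequential convergence. For linear $c$, Tao showed that variable smoothing can fail to converge without definability [14], and proved finite length for definable data and suitable schedules [15]. Xu, Li and Pong [17] give another KL analysis of variable smoothing. Once the multipliers move freely, the length can be infinite (Remark 4.5), so a different argument is needed.

The closest results for oscillating sequences concern the subgradient method. Lai and Song [8] used stratifications to prove that bounded subgradient sequences of locally Lipschitz tame functions converge for steps of order $1/k$. Chzhen and Schechtman [3] obtained rates by related means. For smooth functions with martingale noise, the KL analysis of [4] reaches steps $k^{-\alpha}$ with $\alpha>2/3$.

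**Contribution:** We prove an energy inequality for perturbed subgradient curves of tame Lipschitz functions in which the error hardly accumulates with time (Theorem 4.1). It gives convergence of bounded ADMM runs for $\alpha>1/2$ under Assumption 1.2 (Theorem 4.2). That statement fails for every $\alpha\leq1/2$ (Theorem 4.3). As a by-product, the convergence theorem of [8] extends to all steps $\mathcal O(k^{-\alpha})$ with $\alpha>1/2$ (Corollary 4.4). To our knowledge these results are new.

The proof uses Lipschitz stratifications [9, 10, 11], a dyadic form of Young's estimate [18], and a blow-up argument in the manner of [13]. Stratifying a graph together with the zero section is an idea from Lipschitz contact equivalence; see [12].

## 3 Algorithm

We keep Steps 1 and 2 of [16] and leave the dual parameters $\sigma_k>0$ free. Let $\alpha\in\,]0,1[$, $u_0\in\mathrm{dom}(f)$ and $\dot y_0\in\mathcal Y$. Write $\beta_k=(k+1)^{-\alpha}$ and $a_k=c(u_k)-b$. The primal steps satisfy $0<\gamma_k=\mathcal O(\beta_k)$. The rule of [16] gives this bound when the Lipschitz constant of the smoothed gradient has its usual order $1/\beta_k$.

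**Step 1: Primal step**

$$\begin{cases}w_k=\mathrm{prox}_{\beta_kg}(a_k+\beta_k\dot y_k)\\ y_k^\star=\dot y_k+(a_k-w_k)/\beta_k\\ u_{k+1}=\mathrm{prox}_{\gamma_kf}\big(u_k-\gamma_k(\nabla h(u_k)+\nabla c(u_k)^*y_k^\star)\big)\end{cases}$$

**Step 2: Dual step**

$$\begin{cases}z_{k+1}=\mathrm{prox}_{\beta_kg}(a_{k+1}+\beta_k\dot y_k)\\ \dot y_{k+1}=\dot y_k+(a_{k+1}-z_{k+1})/\sigma_k\end{cases}$$

Set $t_k=\sum_{j<k}\gamma_j$ and $G_k=(u_k-u_{k+1})/\gamma_k$. The optimality conditions in Step 1 read

$$y_k^\star\in\partial g(w_k),\qquad s_k:=G_k-\nabla h(u_k)-\nabla c(u_k)^*y_k^\star\in\partial f(u_{k+1}).\tag{3}$$

If Assumption 1.2 holds and $(u_k)$ is bounded, then $\gamma_k\langle s_k\mid G_k\rangle\leq f(u_k)-f(u_{k+1})=\mathcal O(\gamma_k\|G_k\|)$. Hence $(G_k)$ and $(s_k)$ are bounded.

**Remark 3.1** Under Assumption 1.2, the multipliers are bounded in each of the following cases.

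1. The ratios $\theta_k=\beta_k/\sigma_k$ satisfy $\theta_k\leq\overline\theta$ for some $\overline\theta\in[1,2[$. This includes the classical choice $\sigma_k=\beta_k$. Indeed, $\dot y_{k+1}\in(1-\theta_k)\dot y_k+\theta_k\partial g(z_{k+1})$, so every centred ball of radius at least $\kappa\overline\theta/(2-\overline\theta)$ is invariant.
2. The $\sigma_k$ come from Step 3 of [16], with its constants $\zeta$ and $\chi$; moreover $\|\nabla c(u_k)\|\geq\zeta$, and $(u_k)$ and $(\beta_k^{3/2}/\sigma_k)$ are bounded. Indeed, the second inequality of [16, (4)] gives $\|\dot y_{k+1}-y^\star_{k+1}\|\leq\beta_{k+1}\sqrt{\gamma_k}\|G_k\|/(\chi\sigma_{k+1})$.

## 4 Convergence Results

The main estimate concerns curves. Let $\mathcal D\subset\mathbb R^n\times\mathbb R^{n'}$ be a compact tame set, with points $x=(u,p)$. Let $\Phi\colon\mathcal D\to\mathbb R$ be tame and $L$-Lipschitz, extended by $+\infty$. Set $K=\{u:(u,0)\in\mathcal D\}$ and $\varphi=\Phi(\cdot,0)$. Denote by $\partial\Phi(x)$ the convex hull of the limits of Fréchet subgradients at points tending to $x$.

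Fix $M>0$. For $\beta>0$, a *$\beta$-curve* is a Lipschitz map $u$ from an interval to $K$ such that, for almost every $t$, there are $x\in\mathcal D$ and $y\in\mathbb R^{n'}$ with

$$\|x-(u(t),0)\|\leq\beta,\qquad(-u'(t),y)\in\partial\Phi(x),\qquad\|(u'(t),y)\|\leq M.\tag{4}$$

**Theorem 4.1** [Energy inequality] *For every $\eta\in\,]0,1[$ there is a constant $C=C(\Phi,M,\eta)$ such that, for every $\beta>0$, every $\beta$-curve and all $s<t$,*

$$\Delta(s,t):=\varphi(u(t))-\varphi(u(s))+\frac{\|u(t)-u(s)\|^2}{2(t-s)}\leq C\beta^{1-\eta}(t-s)^\eta.\tag{5}$$

**Theorem 4.2** [Convergence of the algorithm] *Suppose that Assumption 1.2 holds, that $\alpha\in\,]1/2,1[$, and that $(u_k)$ and $(\dot y_k)$ are bounded. Then $(u_k)$ converges to a point $\overline u$. If $\sum_k\gamma_k=+\infty$, there is $\varrho>0$ such that*

$$\|u_k-\overline u\|=\mathcal O(t_k^{-\varrho})\quad\text{and}\quad|\varphi(u_k)-\varphi(\overline u)|=\mathcal O(t_k^{-1-2\varrho}),\tag{6}$$

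*and (2) holds for every cluster point $\overline v$ of the bounded sequence $t_k^{-1}\sum_{j<k}\gamma_jy_j^\star$.*

Step 2 plays no role in the proof, so $(\dot y_k)$ may be any bounded sequence.

**Theorem 4.3** [Sharpness] *There is a semialgebraic instance on $\mathcal X=\mathcal Y=\mathbb R$ that satisfies Assumption 1.2, has $c=\mathrm{Id}$ and $\nabla h$ Lipschitz, and has the following property. For every $\alpha\in\,]0,1/2]$, with $\gamma_k=\beta_k/4$, there are a starting point and parameters $\sigma_k\geq2\beta_k/3$ for which $(u_k,\dot y_k)$ is bounded and every point of $[-1,1]$ is a cluster point of $(u_k)$.*

**Corollary 4.4** *Let $\varphi\colon\mathbb R^n\to\mathbb R$ be locally Lipschitz and tame on closed balls, with Clarke subdifferential $\partial\varphi$. If $0<\gamma_k=\mathcal O(k^{-\alpha})$ for some $\alpha>1/2$, then every bounded sequence satisfying $u_{k+1}\in u_k-\gamma_k\partial\varphi(u_k)$ converges.*

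**Remark 4.5** Theorem 4.2 cannot be strengthened to finite length. Take $f=h=0$, $b=0$, $c=\mathrm{Id}$, $g=|\cdot|$, $\gamma_k=\beta_k/2$ and $\sigma_k=\beta_k/4$. Then $\dot y_k=2(-1)^k$ and $u_k=\sum_{j\geq k}(-1)^j\gamma_j$ form a run with $\sum_k|u_{k+1}-u_k|=+\infty$.

The constants in (5) and (6) are not explicit. Theorem 4.3 uses varying ratios $\beta_k/\sigma_k$, and it does not decide what happens for $\alpha\leq1/2$ under one prescribed rule such as $\sigma_k=\beta_k$.

## 5 Proofs

The letter $C$ denotes constants that may change from line to line. We use three known facts about tame sets.

**(F1)** [9, 10, 11] Let $S$ be a compact tame set, and let finitely many compact tame subsets be given, one of which is a point. There is a finite filtration $\emptyset=S^{-1}\subset S^0\subset S^1\subset\cdots$ of $S$ by closed tame sets with the following properties.

- Each $S^\ell\setminus S^{\ell-1}$ is empty or a $C^1$ manifold of dimension $\ell$. Its components are called strata, and each given subset is a union of strata.
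- Call a vector field *stratified* if it is tangent to the strata. If $\ell\geq1$ and $W$ is compact with $S^{\ell-1}\subset W\subset S^\ell$, then every $\Lambda$-Lipschitz stratified field on $W$ extends to a $C\Lambda$-Lipschitz stratified field on $S$. Here $C$ depends only on the filtration.

**(F2)** [7] Every tame set has a finite partition into tame pieces in each of which any two points $q,q'$ are joined by an arc of length at most $C\|q-q'\|$.

**(F3)** [5] Tame families of nonempty sets have tame selections. A bounded tame curve $m\mapsto q(m)$ is $C^1$ for small $m>0$, and $m\|q'(m)\|=\mathcal O(m^\delta)$ as $m\downarrow0$ for some $\delta>0$.

### 5.1 Vector fields in a one-parameter family

Let $\mathbb B\subset\mathbb R^d$ be a closed ball centred at $0$, and let $\mathcal A$ be a finite collection of compact tame subsets of $[0,1]\times\mathbb B$. Let $m\in\,]0,1[$ and $\iota\in\{0,1\}$. We call $V\colon\mathbb B\to\mathbb R^d$ an *$\iota$-field at $m$* if, whenever $(m,q)\in A\in\mathcal A$, some $C^1$ curve $]-1,1[\,\to A$ passes through $(m,q)$ with velocity $(\iota m,V(q))$.

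**Lemma 5.1** *There are $m_0\in\,]0,1[$, $\delta\in\,]0,1/2[$, $C$ and $J$ such that the following holds for every $m\in\,]0,m_0[$.*

1. *The ball $\mathbb B$ has a partition into possibly empty sets $P_m^1,\dots,P_m^J$. For $q\in P^j_m$, put $D(q)=\min\{1,\mathrm{dist}(q,\bigcup_{j'<j}P_m^{j'})\}$. There is a subspace $T_q\subset\mathbb R^d$ such that*
$$D(q)\,\mathrm{dist}(q'-q,T_q)\leq C\|q'-q\|^2\quad\text{for all }q'\in P_m^j.\tag{7}$$
*If $D(q)>0$, every $v\in T_q$ is the value at $q$ of a $0$-field with Lipschitz constant $C\|v\|/D(q)$.*
2. *For every $q\in\mathbb B$ there is a $C$-Lipschitz $1$-field $V$ with $\|V(q)\|\leq Cm^\delta$.*

*Proof.* Let $\pi(m,q)=(m,m^2q)$ and $S=\pi([0,1]\times\mathbb B)$. Apply (F1) to $S$, the origin, the axis $[0,1]\times\{0\}$ and the sets $\pi(A)$. For $m>0$ the map $\pi$ is a diffeomorphism, and a vector $(\lambda,Z)$ at $\pi(m,q)$ pulls back to $(\lambda,Z/m^2-2\lambda q/m)$. All fields on $\mathbb B$ built below are pullbacks of stratified fields on a fibre $\pi(\{m\}\times\mathbb B)$. In particular, they may be added.

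Take the field equal to $(m,0)$ on a short initial segment of the axis and to $0$ on $S^0$. It extends to a Lipschitz stratified field on $S$, which is $(m,0)+\mathcal O(m^2)$ on the fibre over a small $m$. Dividing by its first component gives a stratified field $H=(1,\widetilde H)$. On that fibre, $\|\widetilde H\|\leq Cm$ and $\widetilde H$ is $C/m$-Lipschitz. Thus $mH$ pulls back to the $1$-field
$$V^0(q)=\widetilde H(m,m^2q)/m-2q,$$
which is bounded and Lipschitz uniformly in $m$.

(1) Split each $S^\ell\setminus S^{\ell-1}$ by (F2), and list all the pieces in order of nondecreasing $\ell$. Let $P_m^j$ be the set of $q$ such that $\pi(m,q)$ lies in the $j$-th piece.

Let $\hat q=\pi(m,q)\in S^\ell\setminus S^{\ell-1}$; for small $m$ we have $\ell\geq1$. Let $\hat T$ be the tangent space of the stratum at $\hat q$, and set $T_q=\{v:(0,v)\in\hat T\}$ and $\hat D=\mathrm{dist}(\hat q,S^{\ell-1})$. Then

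$$\hat D\geq m^2D(q)/3.\tag{8}$$

This is clear if $\hat D\geq m^2$. Otherwise, move a nearest point of $S^{\ell-1}$ along $\pm H$ until it reaches the fibre over $m$. It stays in the closed set $S^{\ell-1}$ by Nagumo's theorem, and it travels at most $2\hat D$. Its endpoint lies in an earlier piece, which proves (8).

Given $\hat v\in\hat T$, apply (F1) on $W=S^{\ell-1}\cup\{\hat q\}$, with value $0$ on $S^{\ell-1}$ and $\hat v$ at $\hat q$. We get a stratified field $\hat V$ with Lipschitz constant $\Lambda=C\|\hat v\|/\hat D$.

Suppose that $\hat v=(0,m^2v)$. The first component $\hat V_0$ vanishes at $\hat q$, so $|\hat V_0|\leq C\Lambda m^2$ on the fibre. Hence $\hat V-\hat V_0H$ is $C\Lambda$-Lipschitz there and has first component zero. By (8), its pullback is the required $0$-field.

The fields $\hat V$ also show that the gap between $\hat T$ and the tangent space at any $\hat q'\in S^\ell\setminus S^{\ell-1}$ is at most $C\|\hat q'-\hat q\|/\hat D$, since the two spaces have the same dimension. Let $\hat q'=\pi(m,q')$ with $q'\in P_m^j$. Integration along an arc given by (F2) yields
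$$\mathrm{dist}(\hat q'-\hat q,\hat T)\leq C\|\hat q'-\hat q\|^2/\hat D.$$
The projection along $H(\hat q)$ onto $\{0\}\times\mathbb R^d$ has bounded norm, fixes $\hat q'-\hat q$, and maps $\hat T$ onto $\{0\}\times T_q$. With (8), this gives (7).

(2) The vectors $v$ for which $(m,v)$ is tangent at $(m,q)$ to the pulled-back stratum form the affine space $V^0(q)+T_q$. Its distance $N(m,q)$ to the origin is therefore a bounded tame function. Select a tame curve with $N(m,q(m))\geq\frac12\sup_qN(m,q)$. For small $m$, the point $\pi(m,q(m))$ stays in one stratum, so $N(m,q(m))\leq m\|q'(m)\|$. By (F3), $N(m,q)\leq Cm^\delta$ for all $q$, and we may take $\delta<1/2$.

We now argue by induction on the index $j$ with $q\in P_m^j$. There is a $C$-Lipschitz $1$-field $V$ with $\|V(q)\|\leq C(m^\delta+D(q))$. Indeed, take $V^0$ if $D(q)=1$. Otherwise take the field already attached to a point of an earlier piece within distance $D(q)+m^\delta$ of $q$.

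If $D(q)\leq m^\delta$, this field is suitable. If not, let $v$ be the orthogonal projection of $V(q)$ on $T_q$, so that $\|v\|\leq CD(q)$. Subtract from $V$ the $0$-field with value $v$ constructed in (1). The result is $C$-Lipschitz and has norm $N(m,q)$ at $q$. The constant is enlarged at most $J$ times. ∎

### 5.2 Testing a curve against a field

Let $\overline u\in K$, $\overline x=(\overline u,0)$ and $m\in[0,1]$. We call $(\xi,\mu)\in\mathbb R^n\times\mathbb R$ a *$(\Lambda,m)$-test at $\overline u$* if there is a $\Lambda$-Lipschitz map $Y=(Y_u,Y_p)\colon\mathcal D\to\mathbb R^n\times\mathbb R^{n'}$ such that $Y_p=0$ on $K\times\{0\}$, $Y_u(\overline x)=\xi$, and

$$|\langle x^*\mid Y(x)\rangle-\mu|\leq\Lambda\big(|\Phi(x)-\Phi(\overline x)|+m\|x-\overline x\|\big)\quad(x\in\mathcal D,\ x^*\in\partial\Phi(x)).\tag{9}$$

Inequality (9) passes to limits and convex combinations, so it suffices to check it for Fréchet subgradients. Let $x^*$ be a Fréchet subgradient at $x(0)$, where $x(\cdot)$ is a two-sided $C^1$ curve in $\mathcal D$ along which $\Phi$ is differentiable. The subgradient inequality, applied on both sides of $0$, gives

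$$(\Phi\circ x)'(0)=\langle x^*\mid x'(0)\rangle.\tag{10}$$

Use coordinates $q=(x,\vartheta,w)\in\mathbb R^{n+n'}\times\mathbb R\times\mathbb R$ and a sufficiently large ball $\mathbb B$. Let $\mathcal A_0$ consist of the subsets $\{p=0\}$ and $\{w=0\}$ of $[0,1]\times\mathbb B$, together with

$$\big\{\big(m,\ mx,\ \vartheta,\ m(\Phi(x)-\vartheta)\big):m\in[0,1],\ x\in\mathcal D,\ |\vartheta|\leq\max|\Phi|\big\}.$$

**Lemma 5.2**

1. *Let $V$ be a $\Lambda$-Lipschitz $0$-field at $m$ for $\mathcal A_0$, and let $Q=(m\overline x,\varphi(\overline u),0)$. Then $(V_u(Q),mV_\vartheta(Q))$ is a $((1+L)m\Lambda,m)$-test at $\overline u$.*
2. *For each $\varphi_\infty\in\mathbb R$ there are $C$ and $\delta\in\,]0,1/2[$ with the following property. If $E=\varphi(\overline u)-\varphi_\infty$ is positive and small enough, there is a $(C,0)$-test $(\xi,E)$ at $\overline u$ with $\|\xi\|\leq CE^\delta$.*

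*Proof.* (1) The map $q(x)=(mx,\varphi(\overline u),m(\Phi(x)-\varphi(\overline u)))$ is $(1+L)m$-Lipschitz. Set $Y=V_x\circ q$. Tangency to the first two sets gives $V_p=0$ on $\{p=0\}$ and $|V_w|\leq\Lambda|w|$. Tangency to the third set and (10) give
$$\langle x^*\mid Y(x)\rangle=mV_\vartheta(q(x))+V_w(q(x)).$$
Subtracting $mV_\vartheta(Q)$ yields (9).

(2) In coordinates $(x,w)$, apply Lemma 5.1 to $\{p=0\}$, $\{w=0\}$ and $\{(m,x,\Phi(x)-\varphi_\infty-m):m\in[0,1],x\in\mathcal D\}$. Let $V$ be the $1$-field at $m=E$ attached to $(\overline x,0)$, and set $Y(x)=V_x(x,\Phi(x)-\Phi(\overline x))$. Now (10) gives $\langle x^*\mid Y(x)\rangle-E=V_w(x,\Phi(x)-\Phi(\overline x))$, and we conclude as in (1). ∎

**Lemma 5.3** *Let $\eta\in\,]0,1[$ and $A\geq0$. Let $u$ be a $\beta$-curve on $[s,t]$ such that $\Delta(s',t')\leq A(t'-s')^\eta$ on every subinterval. Set $\tau=t-s$ and $\omega=|\varphi(u(t))-\varphi(u(s))|+A\tau^\eta$. Then $\|u(t)-u(s)\|\leq2\sqrt{\tau\omega}$, and every $(\Lambda,m)$-test $(\xi,\mu)$ at $u(s)$ satisfies*

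$$|\langle\xi\mid u(t)-u(s)\rangle+\mu\tau|\leq C\Lambda\tau\big(\beta+\omega+m\sqrt{\tau\omega}\big),\tag{11}$$

*where $C$ depends only on $L$, $M$ and $\eta$.*

*Proof.* For $r\in[s,t]$, the hypothesis on $[s,r]$ and $[r,t]$ gives $|\varphi(u(r))-\varphi(u(s))|\leq\omega$. It then gives $\|u(r)-u(s)\|^2\leq4\tau\omega$.

Write $\overline Y(r)=Y_u(u(r),0)$. Apply (9) at the point $x$ of (4), and replace $Y(x)$ by $Y(u(r),0)=(\overline Y(r),0)$ at a cost of at most $M\Lambda\beta$. Almost everywhere,
$$|\langle\overline Y(r)\mid u'(r)\rangle+\mu|\leq C\Lambda(\beta+\omega+m\sqrt{\tau\omega}).$$

It remains to compare $I=\int_s^t\langle\overline Y\mid u'\rangle$ with $I_0=\langle\xi\mid u(t)-u(s)\rangle$. Let $I_j$ be the left Riemann–Stieltjes sum of $I$ on $2^j$ equal intervals. Let $\Sigma_j$ be the sum of the squared increments of $u$ on those intervals. When the hypothesis is summed over them, the values of $\varphi$ telescope, so
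$$\Sigma_j\leq2^{1-j}\tau\big(2^jA(2^{-j}\tau)^\eta+\varphi(u(s))-\varphi(u(t))\big)\leq2^{1-j\eta}\tau\omega.$$
Bisecting an interval changes the Riemann sum by at most $\Lambda$ times the product of the norms of the two new increments. Hence $|I_j-I_{j-1}|\leq\Lambda\Sigma_j/2$. Since $I_j\to I$, we get $|I-I_0|\leq\Lambda\tau\omega\sum_{j\geq1}2^{-j\eta}$. ∎

### 5.3 Proof of Theorem 4.1

Suppose that no constant works.

*Rescaling.* Every $\beta$-curve satisfies $|\Delta(s,t)|\leq(LM+M^2)(t-s)$. The ratio $\Delta(s,t)/(\beta^{1-\eta}(t-s)^\eta)$ therefore extends continuously by zero to $s=t$, and attains its maximum on each compact interval. Restricting to maximizing intervals, we obtain $\beta_i$-curves $u_i$ on $[0,\tau_i]$ whose ratio is largest at $(0,\tau_i)$, with values $R_i\to+\infty$. (In this subsection the subscript $i$ labels these curves.)

Since $R_i\leq C(\tau_i/\beta_i)^{1-\eta}$, we have $\tau_i/\beta_i\to+\infty$. Hence $d_i=\Delta_i(0,\tau_i)$ satisfies $d_i/\beta_i\to+\infty$. Set

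$$E_i=d_i+\frac{\|u_i(\tau_i)-u_i(0)\|^2}{\tau_i},\qquad r_i=\sqrt{E_i\tau_i},\qquad m_i=\varepsilon E_i/r_i.$$

Then $\beta_i/E_i\to0$, and
$$E_i\leq(L+\tfrac32M)\|u_i(\tau_i)-u_i(0)\|\leq C\min\{1,\tau_i\}.$$
So we can fix $\varepsilon>0$ such that $m_i<m_0$ for all $i$, where $m_0$ is given by Lemma 5.1 for $\mathcal A_0$.

On $[0,1]$ define
$$\tilde u_i(t)=\frac{u_i(\tau_it)-u_i(0)}{r_i},\qquad e_i(t)=\frac{\varphi(u_i(\tau_it))-\varphi(u_i(0))}{E_i}.$$
Maximality of the ratio and $d_i\leq E_i$ give

$$e_i(t)-e_i(s)+\frac{\|\tilde u_i(t)-\tilde u_i(s)\|^2}{2(t-s)}\leq(t-s)^\eta.\tag{12}$$

By the definition of $E_i$, we have $\|\tilde u_i(1)\|\leq1$ and $e_i(1)+\frac32\|\tilde u_i(1)\|^2=1$. With (12), this gives $-\frac32\leq e_i\leq1$ and $\|\tilde u_i(t)-\tilde u_i(s)\|^2\leq7|t-s|$. Along a subsequence, $\tilde u_i\to\tilde u$ uniformly.

*First passage times.* The continuous function
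$$t\mapsto e_i(t)+2\langle\tilde u_i(1)\mid\tilde u_i(t)\rangle-\big(\|\tilde u_i(1)\|^2+\tfrac14\big)t$$
vanishes at $0$ and is at least $1/4$ at $1$. For $\lambda\in[0,1/4]$, let $t_i(\lambda)$ be the first time at which it equals $\lambda$. By Helly's theorem, we may assume that the increasing functions $t_i(\cdot)$ converge pointwise to a nondecreasing function $t(\cdot)$. Put $U(\lambda)=\tilde u(t(\lambda))$. Then $e_i(t_i(\lambda))$ converges to the number $e(\lambda)$ determined by

$$e(\lambda)+2\langle\tilde u(1)\mid U(\lambda)\rangle-\big(\|\tilde u(1)\|^2+\tfrac14\big)t(\lambda)=\lambda.\tag{13}$$

The function $t(\cdot)$ is strictly increasing. Indeed, if $\lambda<\lambda'$ and $t(\lambda)=t(\lambda')$, then (12) gives $e(\lambda')\leq e(\lambda)$, contradicting (13). Also, $U$ and $e$ are continuous wherever $t(\cdot)$ is, hence outside a countable set.

*Choice of a piece.* In the coordinates $(u,p,\vartheta,w)$, let $Q_i(t)=(m_iu_i(\tau_it),0,\varphi(u_i(\tau_it)),0)\in\mathbb B$. Then
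$$\frac{Q_i(t_i(\lambda))-Q_i(0)}{E_i}\to q(\lambda):=(\varepsilon U(\lambda),0,e(\lambda),0).$$
Pass to a subsequence along which each of the $J$ sets $(P^j_{m_i}-Q_i(0))/E_i$ has a Painlevé–Kuratowski limit $\overline P^j$, possibly empty. Every $q(\lambda)$ belongs to some $\overline P^j$. Let $j(\lambda)$ be the least such index.

Uncountably many continuity points of $t(\cdot)$ share the same index $j$. A set of reals whose points are all isolated from the right is countable. So we can choose, among these points, a point $\lambda$ and a sequence $\lambda_l\downarrow\lambda$ with $\lambda_l>\lambda$.

Choose $q_i\in P^j_{m_i}$ with $(q_i-Q_i(0))/E_i\to q(\lambda)$. Since $j$ is minimal and $(E_i)$ is bounded, $D(q_i)\geq E_i/C$ for large $i$. Along a subsequence, $T_{q_i}$ converges to a subspace $T$. Passing to the limit in (7) gives

$$\mathrm{dist}(q(\lambda_l)-q(\lambda),T)\leq C\|q(\lambda_l)-q(\lambda)\|^2.\tag{14}$$

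Here and below, $C$ is independent of $i$ and $l$.

Write $[F]_l=F(\lambda_l)-F(\lambda)$ and $\rho_l=\|([U]_l,[e]_l)\|$. Then $\rho_l\to0$, and $\rho_l>0$ by (13). Passing to a subsequence in $l$, let $([U]_l,[e]_l)/\rho_l$ tend to a unit vector $(\xi,\mu)$. By (14), $v=(\varepsilon\xi,0,\mu,0)$ belongs to $T$.

*The contradiction.* Take $v_i\in T_{q_i}$ with $v_i\to v$. Lemma 5.1 gives $0$-fields $V_i$ with $V_i(q_i)=v_i$ and Lipschitz constant $C/E_i$. Since $\|Q_i(t_i(\lambda))-q_i\|=o(E_i)$, we have $V_i(Q_i(t_i(\lambda)))\to v$.

By Lemma 5.2(1), $V_i$ provides a $(C/r_i,m_i)$-test at $u_i(\tau_it_i(\lambda))$. Apply Lemma 5.3 on $[\tau_it_i(\lambda),\tau_it_i(\lambda_l)]$ with $A=E_i\tau_i^{-\eta}$, which (12) allows. Divide (11) by $r_i$ and let $i\to+\infty$, using
$$m_i\tau_i=\varepsilon r_i,\qquad m_ir_i=\varepsilon E_i,\qquad r_i^2=E_i\tau_i,\qquad\beta_i/E_i\to0.$$
With $\omega_l=|[e]_l|+([t]_l)^\eta$, which tends to $0$, we obtain

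$$\big|\langle\xi\mid[U]_l\rangle+\mu[t]_l\big|\leq C[t]_l\,(\omega_l+\sqrt{\omega_l})=o([t]_l).\tag{15}$$

If $\xi=0$, then $|\mu|=1$, contradicting (15). So $\xi\neq0$. Since $\langle\xi\mid[U]_l\rangle=\rho_l(\|\xi\|^2+o(1))$, relation (15) shows that $\rho_l/[t]_l\to\rho:=-\mu/\|\xi\|^2$. Therefore
$$[U]_l/[t]_l\to\rho\xi\quad\text{and}\quad[e]_l/[t]_l\to\rho\mu=-\|\rho\xi\|^2.$$
Taking increments in (13) gives
$$0<\frac{\lambda_l-\lambda}{[t]_l}\to-\|\rho\xi-\tilde u(1)\|^2-\frac14,$$
which is impossible. ∎

### 5.4 Proof of Theorem 4.2 and Corollary 4.4

**Proposition 5.4** *Let $\nu>1$ and $u\colon[0,+\infty[\,\to K$. Suppose that, for a constant $C_0$ and every $T\geq1$, the restriction of $u$ to $[T,+\infty[$ is a $C_0T^{-\nu}$-curve. Then there are $\overline u\in K$ and $\varrho>0$ such that $\|u(t)-\overline u\|=\mathcal O(t^{-\varrho})$ and $|\varphi(u(t))-\varphi(\overline u)|=\mathcal O(t^{-1-2\varrho})$.*

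*Proof.* Choose $\eta>0$ with $\nu_1=\nu(1-\eta)-\eta>1$. By Theorem 4.1,

$$\Delta(s,t)\leq CT^{-\nu(1-\eta)}(t-s)^\eta\leq CT^{-\nu_1}\qquad(1\leq T\leq s<t\leq2T).\tag{16}$$

Summing over dyadic intervals gives $\varphi(u(t))\leq\varphi(u(s))+C_1s^{-\nu_1}$ whenever $1\leq s<t$. Hence $\varphi(u(t))$ has a limit $\varphi_\infty$, and $e(t)=\varphi(u(t))-\varphi_\infty$ satisfies $e(t)\geq-C_1t^{-\nu_1}$.

We next bound $e$ from above. Let $T\geq T_0$, with $T_0\geq1$ large, and suppose that $E=e(T)>0$. For $0<\tau\leq T$, Lemmas 5.2(2) and 5.3 on $[T,T+\tau]$ give
$$E\tau\leq CE^\delta\sqrt{\tau\Omega}+C\tau\Omega,\qquad\text{where }\ \Omega=|e(T+\tau)-E|+C_1T^{-\nu_1}.$$
Thus there is a constant $\epsilon\in\,]0,1/4]$, independent of $T$ and $\tau$, such that

$$\Omega\geq4\epsilon\min\{E,\tau E^{2-2\delta}\}.\tag{17}$$

Choose $\nu_2\in\,]1,\nu_1]$ with $\nu_2(1-2\delta)\leq1$. Define $\rho\in\,]0,1[$ by $(1+\rho)^{-\nu_2}=1-\epsilon$, and let $T_j=(1+\rho)^jT_0$. Take $R$ so large that
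$$e(T_0)\leq RT_0^{-\nu_2},\qquad\epsilon R\geq2C_1,\qquad\rho(R/2)^{1-2\delta}\geq1.$$
We show by induction that $e(T_j)\leq RT_j^{-\nu_2}$. Write $E=e(T_j)$.

- If $E\leq\frac R2T_j^{-\nu_2}$, then $e(T_{j+1})\leq(\frac R2+C_1)T_j^{-\nu_2}\leq(1-\epsilon)RT_j^{-\nu_2}$.
- Otherwise $\rho T_jE^{1-2\delta}\geq1$ and $C_1T_j^{-\nu_1}\leq\epsilon E$. Then (17), with $\tau=\rho T_j$, gives $|e(T_{j+1})-E|\geq3\epsilon E$. An increase cannot exceed $\epsilon E$, so $e(T_{j+1})\leq(1-3\epsilon)E$.

In both cases $e(T_{j+1})\leq RT_{j+1}^{-\nu_2}$. It follows that $|e(t)|=\mathcal O(t^{-\nu_2})$.

Now (16) gives $\|u(t)-u(T)\|^2\leq CT^{1-\nu_2}$ for $T\leq t\leq2T$. Summing square roots over dyadic intervals proves the claim with $\varrho=(\nu_2-1)/2$. ∎

*Proof of Theorem 4.2.* Recall that $(G_k)$, $(s_k)$ and $(y_k^\star)$ are bounded. If $\sum_k\gamma_k<+\infty$, convergence is immediate. Assume that $t_k\to+\infty$, and define

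$$\Phi(u,p_1,p_2)=f(u+p_1)+h(u)+g(c(u)-b+p_2),\qquad x_k=(u_k,\ u_{k+1}-u_k,\ w_k-a_k).$$

The last two components of $x_k$ are $\mathcal O(\beta_k)$, because $w_k-a_k=\beta_k(\dot y_k-y_k^\star)$. Let $\mathcal D$ be the intersection of $\mathrm{dom}(\Phi)$ with a centred closed ball containing all the $x_k$. By Assumption 1.2 and lower semicontinuity, $\mathrm{dom}(f)$ is closed. So $\mathcal D$ is compact and convex, and $\Phi$ is tame and Lipschitz on it. By (3), $(G_k,s_k,y_k^\star)$ is a Fréchet subgradient of $\Phi$ at $x_k$.

Let $u(\cdot)$ be the piecewise affine curve with $u(t_k)=u_k$. For $t\in\,]t_k,t_{k+1}[$ we have $u'(t)=-G_k$ and $\|x_k-(u(t),0)\|\leq C\beta_k$. Moreover $t\leq C(k+1)^{1-\alpha}$, so
$$\beta_k\leq Ct^{-\nu}\quad\text{with}\quad\nu=\frac{\alpha}{1-\alpha}>1.$$
Proposition 5.4 gives convergence and (6).

Since $u_k\to\overline u$, $w_k\to c(\overline u)-b$, and subdifferentials have closed graphs, the distance from $(s_k,y_k^\star)$ to the closed convex set $\partial f(\overline u)\times\partial g(c(\overline u)-b)$ tends to zero. The same holds for the averages of $(s_k,y_k^\star)$ with weights $\gamma_k$. The corresponding average of $G_k$ is $(u_0-u_k)/t_k$, which tends to zero. Averaging the definition of $s_k$ in (3) and passing to the limit yields (2). ∎

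*Proof of Corollary 4.4.* We may assume that $\alpha<1$ and $\sum_k\gamma_k=+\infty$. Take $n'=0$, and let $\Phi$ be the restriction of $\varphi$ to a closed ball containing the iterates in its interior. There $\partial\Phi$ is the Clarke subdifferential. The affine interpolant satisfies the hypothesis of Proposition 5.4 with $\nu=\alpha/(1-\alpha)$, exactly as above. ∎

### 5.5 Proof of Theorem 4.3

Let $g(w)=w^2/2$ for $|w|\leq4$ and $g(w)=4|w|-8$ otherwise. Take $h=-g$, $f=0$, $b=0$ and $c=\mathrm{Id}$. Write
$$d_k=u_k-\dot y_k,\qquad\theta_k=\frac{\beta_k}{\sigma_k},\qquad\epsilon_k=\frac{\beta_k^2}{4(1+\beta_k)}\leq\frac18.$$
As long as the iterates and multipliers stay in $[-4,4]$, Steps 1 and 2 reduce to

$$u_{k+1}=u_k+\epsilon_kd_k,\qquad d_{k+1}=\rho_kd_k,\qquad\rho_k=(1+\epsilon_k)\Big(1-\frac{\theta_k}{1+\beta_k}\Big).$$

Call $k$ a *reversal* if $u_{k+1}\,\mathrm{sign}(d_k)\geq1$, and in that case take $\theta_k=3/2$. Otherwise choose $\theta_k$ so that $\rho_k=1+\epsilon_k/2$ if $|d_k|\leq1$, and $\rho_k=1$ if $|d_k|>1$. These two choices give $\theta_k\in\,]0,1/4]$.

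Start from $u_0=0$, with $d_0>0$ so small that no reversal occurs while $\beta_k>1/4$. Then $\rho_k\in\,]-1,0[$ at every reversal. By induction,
$$0<|d_k|\leq2,\qquad u_k\,\mathrm{sign}(d_k)<1,\qquad|u_k|\leq5/4.$$
In particular $|\dot y_k|<4$, so the reduced formulas remain valid.

Between reversals, $d_k$ keeps its sign and $|d_k|$ does not decrease. Since $\alpha\leq1/2$, we have $\sum_k\epsilon_k=+\infty$, so another reversal always occurs. Each reversal changes the sign of $d_k$. Hence $u_k\geq1$ infinitely often and $u_k\leq-1$ infinitely often. As $u_{k+1}-u_k\to0$, every point of $[-1,1]$ is a cluster point. ∎

## References

[1] Axel Böhm and Stephen J. Wright. Variable smoothing for weakly convex composite functions. *Journal of Optimization Theory and Applications*, 188:628–649, 2021.

[2] Jérôme Bolte, Shoham Sabach, and Marc Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. *Mathematics of Operations Research*, 43(4), 2018.

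[3] Evgenii Chzhen and Sholom Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

[4] Steffen Dereich and Sebastian Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385, 2021.

[5] Lou van den Dries and Chris Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

[6] Keita Kume and Isao Yamada. A proximal variable smoothing for minimization of nonlinearly composite nonsmooth function: finite-max minimization and MIMO applications. arXiv:2506.05974, 2025.

[7] Krzysztof Kurdyka and Adam Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Advanced Studies in Pure Mathematics*, 43:137–177, 2006.

[8] Lexiao Lai and Mingzhi Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

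[9] Tadeusz Mostowski. Lipschitz equisingularity. *Dissertationes Mathematicae*, 243, 1985.

[10] Nhan Nguyen and Guillaume Valette. Lipschitz stratifications in o-minimal structures. *Annales Scientifiques de l'École Normale Supérieure*, 49(2):399–421, 2016.

[11] Adam Parusiński. Lipschitz stratification of subanalytic sets. *Annales Scientifiques de l'École Normale Supérieure*, 27(6):661–696, 1994.

[12] Maria Aparecida Soares Ruas and Guillaume Valette. $C^0$ and bi-Lipschitz $\mathcal K$-equivalence of mappings. *Mathematische Zeitschrift*, 269:293–308, 2011.

[13] Leon Simon. Schauder estimates by scaling. *Calculus of Variations and Partial Differential Equations*, 5:391–407, 1997.

[14] Min Tao. Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859, 2026.

[15] Min Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306, 2026.

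[16] Bằng Công Vũ and Dimitri Papadimitriou. A nonlinear ADMM for nonlinear composite problems. 3NLab, Huawei Belgium Research Center, Leuven.

[17] Jiefeng Xu, Guoyin Li, and Ting Kei Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.

[18] Laurence C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67:251–282, 1936.
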